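# Minimax Rates for Huber-type Estimation of Large-dimensional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor analysis of economic and financial panels has to cope with heavy-tailed errors. For $N$ series observed over $T$ periods, He, Li, Liu and Zhou (2023) showed that the minimizer of the element-wise Huber loss estimates loadings and factor scores with squared error of order $1/\min(N,T)$ under independent symmetric errors. We determine the separate minimax rates. The loading space can be estimated at rate $1/T$ and the factor space at rate $1/N$, with no moment condition and no relation between $N$ and $T$. The errors may be locally dependent and may have a different symmetric distribution in every cell. For the normalized loadings of a model with at least two factors, the minimax rate is $1/T+e^{-\Theta(N)}$. Under a common bound on the tails, the second term disappears if and only if that bound decays at least polynomially. The upper bounds are attained by an instrumented Huber iteration that uses only convex programs and eigendecompositions, and that has the limiting distribution of the infeasible estimator with known factors. The Huber minimizer itself does not attain these rates.

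## 1. Introduction

Large panels of economic time series are commonly summarized by a few latent factors (Chamberlain and Rothschild, 1983). The two classical estimators are principal components (Bai and Ng, 2002; Bai, 2003) and quasi maximum likelihood (Bai and Li, 2012). Both rest on sample second moments, and their standard theory requires at least four moments of the idiosyncratic errors.

Such conditions are doubtful for financial data, and several robust methods have been proposed. He et al. (2023a) minimize the loss of Huber (1964) over loadings and factor scores jointly. For independent symmetric errors with finite variance, their Theorem 3.1 gives

$$
\frac1N\|\widehat L-L_0\widehat S\|_F^2+\frac1T\|\widehat F-F_0\widehat S\|_F^2=O_p\Big(\frac1{\min(N,T)}\Big),\tag{1.1}
$$

where $\widehat S$ is a sign matrix. Their Theorem 3.2 gives asymptotic normality when $N\asymp T$, and He et al. (2023b) extend the method to matrix-valued series. Chen et al. (2021) obtain the rate (1.1) for quantile factor models without moment conditions. Their distribution theory, and that of Chen and Feng (2025), also takes $N\asymp T$. Liu (2026) allows weakly dependent errors in the quantile model and proves that the larger of the two errors in (1.1) cannot be improved there.

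Faster rates are known for the loading space. The rate $1/T+1/N^2$ is attained under joint ellipticity (He et al., 2022; Cen et al., 2026), and by truncation when the factors are bounded and the errors have more than two moments (Barigozzi et al., 2024). The term $1/N^2$ is a squared bias. For spectral methods it can be removed by deleting or imputing the diagonal of the Gram matrix (Cai et al., 2021; Zhang et al., 2022), which requires finite variances. The analysis of Huber gradient descent by Wang and Fan (2022) also requires finite variances. When the likelihood is specified, Huang and Gu (2026) derive oracle expansions and Bonhomme et al. (2024) reduce incidental parameter bias to higher order.

These results leave open whether loadings can be estimated as accurately as if the factors were observed, whatever the shape of the panel, when the errors have unknown, heterogeneous and arbitrarily heavy tails. We answer this question for symmetric errors. The table compares squared errors for the loadings. Our rates for the factor scores follow by exchanging $N$ and $T$.

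| Reference | Main condition on the errors | Target | Rate |
|---|---|---|---|
| He et al. (2023a) | symmetry, finite variance | normalized loadings | $1/T+1/N$ |
| Chen et al. (2021), Liu (2026) | quantile restriction | normalized loadings | $1/T+1/N$ |
| Barigozzi et al. (2024) | more than two moments | loading space | $1/T+1/N^2$ |
| He et al. (2022), Cen et al. (2026) | joint ellipticity | loading space | $1/T+1/N^2$ |
| Theorem 3.1(i) | symmetry | loading space | $1/T$ |
| Theorem 3.1(ii) | symmetry | normalized loadings | $1/T+e^{-cN}$ |
| Theorem 3.1(iii) | symmetry, any positive moment | normalized loadings | $1/T$ |

We make four contributions. First, we construct an estimator with the rates in the last three rows, and we allow local dependence in both directions of the panel. Second, we prove matching lower bounds. They show that the exponential term is unavoidable in general and identify exactly the tail bounds that remove it. Third, we obtain the limiting distributions of He et al. (2023a) without the condition $N\asymp T$. Fourth, we show that a new estimator is needed, because the squared error of the Huber minimizer can stay above $c/N^2$ even for Gaussian errors.

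Several ingredients are borrowed. The use of other series as instruments in factor analysis goes back to Madansky (1964); see also Ahn et al. (2013). The symmetry of odd equivariant statistics is classical (Hodges and Lehmann, 1963), and Honoré (1992) uses symmetry to eliminate fixed effects. Our convex pilot estimator follows Davenport et al. (2014), Elsener and van de Geer (2018) and d'Orsi et al. (2021). Rounding the iterates is Le Cam's discretization device (van der Vaart, 1998, Section 5.7). The exponential lower bound uses priors with matching moments, as in Lepski et al. (1999), and its mechanism resembles the failure of identification in heterogeneous capture–recapture models (Link, 2003).

Section 2 constructs the estimator, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

We close this section with notation. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. For a matrix $X$, $\|X\|_\infty$ is the largest Euclidean norm of a row, $X_I$ consists of the rows in $I$, and $X^+$ is the pseudoinverse. The projector onto its column space is $P_X$, and $P_X^\perp$ is the complementary projector. A sign matrix is a diagonal matrix with entries $\pm1$, and $\operatorname{sgn}(X)$ is the sign matrix of the diagonal of $X$. The matrix $[X]_h$ has the entries of $X$ rounded to the nearest multiple of $h$. To clip a vector at $\kappa$ is to project it onto the ball of radius $\kappa$ about zero.

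## 2. Methodology

Section 2.1 derives an estimating equation that has no incidental parameter bias. Section 2.2 turns it into an algorithm.

### 2.1 The Instrumented Huber Score

Consider the model

$$
Y_{it}=l_{0i}^\top f_{0t}+\epsilon_{it},\qquad 1\le i\le N,\quad 1\le t\le T,
$$

with $r$ factors. The loadings and factor scores are the rows of $L_0$ and $F_0$. They are nonrandom, or are conditioned on. By the *Huber minimizer* we mean the estimator of He et al. (2023a). It minimizes $\sum_{i,t}\rho_H(Y_{it}-l_i^\top f_t)$ over $l_i$ and $f_t$ in compact sets, subject to $L^\top L/N=I_r$ and $F^\top F/T$ being diagonal with ordered entries.

Throughout, $\rho$ is either the Huber loss or the pseudo-Huber loss, with a fixed $\tau>0$:

$$
\rho_H(u)=\begin{cases}u^2/2,&|u|\le\tau,\\ \tau|u|-\tau^2/2,&|u|>\tau,\end{cases}
\qquad \rho_P(u)=\tau\sqrt{\tau^2+u^2}-\tau^2.
$$

Put $\psi=\rho'$ and $\phi=\psi'$, with $\phi(u)=1\{|u|\le\tau\}$ for $\rho_H$. In both cases $\psi$ is odd, $|\psi|\le\tau$, $0\le\phi\le1$, and $\phi\ge1/2$ on $[-\tau/2,\tau/2]$.

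For $y\in\mathbb R^n$ and $L\in\mathbb R^{n\times r}$, let $\widehat f(y;L)$ minimize $\sum_i\rho(y_i-l_i^\top f)$. Define the vector of residual scores

$$
s_L(y)=\psi\big(y-L\widehat f(y;L)\big),
$$

where $\psi$ acts coordinatewise. The first-order condition is $L^\top s_L(y)=0$. Together with $\{\psi(u)-\psi(u')\}^2\le\{\psi(u)-\psi(u')\}(u-u')$, it gives

$$
\|s_L(y)-s_L(y')\|^2\le\{s_L(y)-s_L(y')\}^\top(y-y')
$$

for any choice of minimizers. Hence $s_L$ is well defined, and for $v\in\mathbb R^r$ and invertible $G$,

$$
\|s_L(y)-s_L(y')\|\le\|y-y'\|,\quad s_L(-y)=-s_L(y),\quad s_L(y+Lv)=s_L(y),\quad s_{LG}=s_L.\tag{2.1}
$$

Let $Y_{I,t}$ and $\epsilon_{I,t}$ collect the observations and errors of the series in $I$ at time $t$. If $\epsilon_{I,t}$ has the same distribution as $-\epsilon_{I,t}$, then (2.1) gives

$$
\mathbb E\,s_{L_{0,I}}(Y_{I,t})=\mathbb E\,s_{L_{0,I}}(\epsilon_{I,t})=0.
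$$

This identity is exact for every size of $I$. The first-order condition of the Huber minimizer multiplies the residual scores by an estimate of $f_{0t}$ computed from the same errors, and the product is biased. We multiply instead by an instrument $z_t$ computed from other series:

$$
\mathcal S(L)=\frac1T\sum_{t=1}^T s_L(Y_{I,t})z_t^\top.\tag{2.2}
$$

### 2.2 Instrumented Huber Regression Algorithm

The procedure uses $r$, the bound $B$ in Assumption 1, and the dependency graphs of degree at most $D$ in Assumption 2. For independent errors the graphs are empty and $D=0$. Set

$$
m=\Big\lfloor\min\Big\{\frac N{16B^2(1+D^2)},\,T^{1/3}\Big\}\Big\rfloor,\qquad h=\frac1{m\lceil\sqrt T\rceil}.
$$

For a set $J$ of series, define the convex pilot estimator

$$
\widetilde M^{J}\in\arg\min\Big\{\sum_{i\in J}\sum_t\rho(Y_{it}-M_{it}):\ \max_{i,t}|M_{it}|\le B^2,\ \|M\|_*\le B^2\sqrt{r|J|T}\Big\}.\tag{2.3}
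$$

**Algorithm 1 (loadings of the series in $I$, instrumented by the series in $J$).**

1. Let $(z_1,\dots,z_T)^\top$ be $\sqrt T$ times the matrix of the $r$ leading right singular vectors of $\widetilde M^J$.
2. For $i\in I$, minimize $\sum_t\rho(Y_{it}-l^\top z_t)$ over $l$. Stack the minimizers and round them to multiples of $1/m$. Call the result $W$, and put $L^{(0)}=W$.
3. With $\mathcal S$ from (2.2), iterate
$$
L^{(k+1)}=\big[W+P_W^\perp\{L^{(k)}+\mathcal S(L^{(k)})\}\big]_h
$$
for $\lceil\log^2T\rceil$ steps. Return the last iterate as $L^{[I]}$.

Algorithm 1 determines loadings only up to an invertible transformation. The next algorithm expresses all loadings in one basis and then normalizes them. It has a clipping level $\kappa\in\{4B^2,\infty\}$.

**Algorithm 2 (loadings and factor scores).**

1. Draw $4m$ series one at a time, each uniformly among those at graph distance at least 3 from all earlier draws. Split them in order into blocks $A_1,\dots,A_4$ of size $m$, and put $A=A_1\cup A_2$.
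2. Run Algorithm 1 for $I=A$, and for $I=A\cup\{i\}$ with each $i\notin A$. Take $J$ to be the first of $A_3,A_4$ that is disjoint from $I$ and has no edge to $I$. One of them qualifies, because $i$ is equal or adjacent to at most one drawn series.
3. Put $\check L_A=L^{[A]}\{L^{[A]\top}L^{[A]}/(2m)\}^{-1/2}$. For $i\notin A$ and $I=A\cup\{i\}$, put $\check l_i^\top=L^{[I]}_{\{i\}}(L^{[I]}_A)^+\check L_A$. Clip all $N$ rows at $3B$ to obtain $\check L$.
4. For $k=1,2$, compute $\widehat f(Y_{A_k,t};\check L_{A_k})$ with the loss $\rho_P$, and clip it at $\kappa$ to obtain $\check f_{kt}$. Let $\check\Sigma$ be the symmetric part of $T^{-1}\sum_t\check f_{1t}\check f_{2t}^\top$.
5. Write $\check L\check\Sigma\check L^\top=\widehat L\widehat\Lambda\widehat L^\top$, where $\widehat L^\top\widehat L/N=I_r$, the column space of $\widehat L$ contains that of $\check L$, and $\widehat\Lambda$ is diagonal with nonincreasing entries.
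6. Apply steps 1–5 to the transposed panel, with $N$ and $T$ exchanged, to obtain $\widehat L^\dagger$ and $\widehat\Lambda^\dagger$. Project the diagonal entries of $\widehat\Lambda^\dagger$ onto $[1/N,B^2]$ and put $\widehat F=\widehat L^\dagger(\widehat\Lambda^\dagger)^{1/2}$. Choose the column signs of $\widehat L^\dagger$ so that $\widehat L^\top\widetilde M^{\{1,\dots,N\}}\widehat F$ has a nonnegative diagonal.

If a required inverse does not exist, the pseudoinverse is used. The procedure solves five programs of the form (2.3) and $O(NT\log^2(NT))$ convex regressions in dimension $r$.

## 3. Theoretical Properties

Section 3.1 gives the assumptions. Section 3.2 gives convergence rates and limiting distributions, and Section 3.3 shows that the rates are optimal.

### 3.1 Technical Assumptions

**Assumption 1.** We have $L_0^\top L_0/N=I_r$ and $F_0^\top F_0/T=\Sigma_0=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, where $\sigma_j-\sigma_{j+1}\ge b>0$ for $j\le r$ and $\sigma_{r+1}=0$. The vectors $l_{0i}$, $\Sigma_0^{1/2}l_{0i}$, $f_{0t}$ and $\Sigma_0^{-1/2}f_{0t}$ have norm at most $B$.

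**Assumption 2.** There is a known graph on the series, of maximal degree at most $D$, such that $\{\epsilon_{it}:i\in I,t\le T\}$ and $\{\epsilon_{it}:i\in J,t\le T\}$ are independent whenever $I$ and $J$ are disjoint and no edge joins them. There is a known graph on the periods with the analogous property.

**Assumption 3.** (i) Each row and each column of $(\epsilon_{it})$ has the same distribution as its negative. (ii) $\mathbb P(|\epsilon_{it}|\le\tau/4)\ge a>0$. (iii) If $\rho=\rho_H$, then $\mathbb P(\big||\epsilon_{it}|-\tau\big|\le x)\le Kx$ for all $x>0$.

The last assumption is used only where stated.

**Assumption 4.** For some $\nu>0$, $\mathbb E|\epsilon_{it}|^\nu\le K$ for all $i,t$.

Assumption 1 is the usual condition of strong, bounded factors, written so that it is invariant under transposition. Assumption 2 covers independence, clusters of bounded size and finite moving averages in both directions. Assumption 3 imposes no tail condition, and with $\rho=\rho_P$ it permits discrete errors. Assumption 4 allows all Student and stable distributions with fixed parameters, including the Cauchy.

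The conditions of Theorem 3.1 of He et al. (2023a) imply Assumptions 1–3 for large $T$, with $D=0$ and $\rho=\rho_P$. The density bound in their Theorem 3.2 implies Assumption 3(iii). Uniformly bounded variances give Assumption 4 with $\nu=2$.

The positive constants $c$, $C$ and $n_0$ below depend only on $r$, $\tau$ and the constants in the assumptions in force. They may change from line to line.

### 3.2 Convergence rates and limiting distributions of the estimators

For $n\times r$ matrices, define

$$
\ell(\widehat X,X)=\min_{S\text{ a sign matrix}}\frac1n\|\widehat X-XS\|_F^2,\qquad
\ell_{\rm sp}(\widehat X,X)=\min_{H\in\mathbb R^{r\times r}}\frac1n\|\widehat XH-X\|_F^2.
$$

The first is the loss in (1.1), and the second measures the error in the column space. We call the blocks *balanced* if $m^{-1}\sum_{i\in A_k}l_{0i}l_{0i}^\top\succeq I_r/2$ for $k=1,\dots,4$, and likewise in the transposed run.

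**Theorem 3.1.** *Let Assumptions 1–3 hold and $N,T\ge n_0$. The blocks are balanced with probability at least $1-C\exp\{-c\min(N,T)^{1/3}\}$. Conditionally on any balanced blocks, the following hold.*

*(i) For either value of $\kappa$,*
$$
\mathbb E\,\ell_{\rm sp}(\widehat L,L_0)\le\frac CT,\qquad \mathbb E\,\ell_{\rm sp}(\widehat F,F_0)\le\frac CN.
$$

*(ii) If $\kappa=4B^2$, then*
$$
\mathbb E\,\ell(\widehat L,L_0)\le C\Big(\frac1T+e^{-cN}\Big),\qquad \mathbb E\,\ell(\widehat F,F_0)\le C\Big(\frac1N+e^{-cT}\Big).
$$

*(iii) If $\kappa=\infty$ and Assumption 4 holds, then*
$$
\mathbb E\,\ell(\widehat L,L_0)\le\frac CT,\qquad \mathbb E\,\ell(\widehat F,F_0)\le\frac CN.
$$

*In (ii) and (iii), the single matrix $\widehat S=\operatorname{sgn}(\widehat F^\top F_0)$ attains both minima with probability tending to one as $\min(N,T)\to\infty$.*

The same rates therefore hold unconditionally in the $O_p$ sense. Part (ii) implies (1.1), and it improves one of the two errors by an unbounded factor whenever $N/T$ tends to zero or to infinity. The bounds also apply when one dimension is held fixed.

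To describe the limiting distributions, put $w_{it}=\mathbb E\phi(\epsilon_{it})$ and

$$
U_i=\Big(\sum_tw_{it}f_{0t}f_{0t}^\top\Big)^{-1}\sum_t\psi(\epsilon_{it})f_{0t},\qquad
V_t=\Big(\sum_iw_{it}l_{0i}l_{0i}^\top\Big)^{-1}\sum_i\psi(\epsilon_{it})l_{0i}.
$$

These are the leading error terms of the infeasible regressions on the true factors and on the true loadings.

**Theorem 3.2.** *In the setting of Theorem 3.1(ii) or (iii), let $\min(N,T)\to\infty$. There are random matrices $\widehat H_L$ and $\widehat H_F$, both equal to $\widehat S+o_p(1)$, such that for each $i$ and $t$,*

$$
\widehat H_L^\top\widehat l_i-l_{0i}=U_i+o_p(T^{-1/2}),\qquad
\widehat H_F^\top\widehat f_t-f_{0t}=V_t+o_p(N^{-1/2}).
$$

*If $T\operatorname{Var}(U_i)\to\Theta_{L,i}$ and $N\operatorname{Var}(V_t)\to\Theta_{F,t}$, then*

$$
\sqrt T(\widehat H_L^\top\widehat l_i-l_{0i})\xrightarrow{d}\mathcal N(0,\Theta_{L,i}),\qquad
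\sqrt N(\widehat H_F^\top\widehat f_t-f_{0t})\xrightarrow{d}\mathcal N(0,\Theta_{F,t}).
$$

*In setting (iii), both matrices may be replaced by $\widehat S$. In setting (ii), this is so for $\widehat H_L$ if $N\ge C\log T$, and for $\widehat H_F$ if $T\ge C\log N$.*

For independent errors and $\rho=\rho_H$, the limiting variances are the sandwich matrices in Theorem 3.2 of He et al. (2023a). Thus the instruments cost nothing to first order. The next result shows that the Huber minimizer satisfies neither theorem.

**Proposition 3.1.** *Let $r=1$, $l_{0i}=f_{0t}=1$ and $N$ be even. Let the errors be independent, $\mathcal N(0,1)$ for $i\le N/2$ and $\mathcal N(0,4)$ otherwise. Let $\bar L$ be the Huber minimizer over $l_i,f_t\in[-2,2]$. If $N\to\infty$ and $T/N\to\infty$, then*
$$
\mathbb P\{\ell(\bar L,L_0)\ge c/N^2\}\to1.
$$

In particular, $T\ell(\bar L,L_0)\to\infty$ in probability when $T/N^2\to\infty$.

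### 3.3 Minimax lower bounds

Let $\varphi$ be the standard normal density or the uniform density on $[-1,1]$, and put $\varphi_s(x)=\varphi(x/s)/s$. For $0\le\pi\le1/2$, let $\mathcal Q(\varphi,\pi,s)$ be the following class of models. Assumption 1 holds with $b=1/2$ and a sufficiently large $B=B(r)$. The errors are independent, and $\epsilon_{it}$ has density $p_t\varphi+(1-p_t)\varphi_s$ for some unknown $p_t\in[1-\pi,1]$. These models satisfy Assumptions 2–3 with constants depending only on $\tau$.

**Theorem 3.3.** *Let $N,T\ge n_0$, and let $\widetilde L$ be any $N\times r$ estimator, possibly randomized.*

*(i) For normal $\varphi$,*
$$
\sup_{\mathcal Q(\varphi,0,1)}\mathbb P\{\ell_{\rm sp}(\widetilde L,L_0)\ge c/T\}\ge1/3.
$$

*(ii) If $r\ge2$, $s\ge CNT$ and $(\pi/11)^{2N}\ge C/T$, then for either $\varphi$,*
$$
\sup_{\mathcal Q(\varphi,\pi,s)}\mathbb P\{\ell(\widetilde L,L_0)\ge c(\pi/11)^{2N}\}\ge1/3.
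$$

*The same bounds hold for the factor scores in the transposed models, with $N$ and $T$ exchanged.*

For a class of models, let $\mathfrak M_{N,T}$ be the infimum of those $x$ for which some estimator satisfies $\sup\mathbb P\{\ell(\widetilde L,L_0)\ge x\}\le1/4$.

**Corollary 3.1.** *Let $r\ge2$, and fix the constants in Assumptions 1–3 so that the classes $\mathcal Q$ are included.*

*(i) Over all models satisfying Assumptions 1–3, for $N,T\ge n_0$,*
$$
c\Big(\frac1T+22^{-2N}\Big)\le\mathfrak M_{N,T}\le C\Big(\frac1T+e^{-cN}\Big).
$$

*(ii) Restrict the class by $\mathbb P(|\epsilon_{it}|>x)\le\Pi(x)$ for $x\ge1$, where $\Pi$ is a fixed nonincreasing function. Then $\limsup_{\min(N,T)\to\infty}T\,\mathfrak M_{N,T}<\infty$ if and only if $\Pi(x)=O(x^{-\nu})$ for some $\nu>0$.*

Without a tail condition, a cross-section of order $\log T$ is therefore necessary and sufficient for root-$T$ estimation of the normalized loadings. The reason is that the normalization involves $\sum_tf_{0t}f_{0t}^\top$, to which every period contributes. In an exponentially small fraction of periods all $N$ errors may be huge, and the factors of those periods are lost. The loading space can still be recovered from the remaining periods.

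## 4. Conclusions and Discussions

Under symmetric errors, the loading and factor spaces of a large factor model can be estimated at the oracle rates, whatever the tails of the errors and the shape of the panel. The customary normalization adds an exponentially small error, which any positive moment removes. These rates are attained by instrumenting the Huber score with other series.

Some questions remain. We have not determined the constant in the exponent in Corollary 3.1(i), and the two values of $\kappa$ are not selected from the data. Our factors are strong and bounded, and the dependence has a known finite range, so the mixing processes treated by Liu (2026) are not covered. Finally, the block size was chosen to simplify the proofs, and we have not studied finite-sample performance.

# APPENDIX

We take $n_0$ so large that $m$ exceeds any required constant. Recall that $m\le T^{1/3}$, and put

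$$
\gamma=m^{-1/5},\qquad \delta=m^{-1/6}T^{-1/2}.
$$

We write $X=O(\alpha)$ if $\|X\|_\infty\le C\alpha$. We write $X=\bar O(\alpha)$ if

$$
\mathbb P(\|X\|_\infty>C\alpha x)\le Ce^{-x}\quad\text{for all }1\le x\le2\log T.
$$

Integrating the tail then gives $\mathbb E(\|X\|_\infty\wedge1)^p\le C(\alpha^p+T^{-2})$ for $p=2,4$.

Each graph in Assumption 2 can be properly coloured with $D+1$ colours. Series of one colour are mutually independent, and so are periods of one colour. Hence cells with a given pair of colours are mutually independent. Splitting sums by colour, we may use the inequalities of Hoeffding and Bernstein with constants depending on $D$. In particular, let $X_t$ be a bounded centred function of the errors at time $t$, with $T^{-1}\sum_t\operatorname{Var}X_t\le v$. Then for $x>0$,

$$
\mathbb P\Big\{\Big|\frac1T\sum_tX_t\Big|>C\Big(\sqrt{\frac{vx}T}+\frac xT\Big)\Big\}\le Ce^{-x}.\tag{A.1}
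$$

By Assumption 3, $\mathbb E\psi(\epsilon_{it})=0$ and $a/2\le w_{it}\le1$. Moreover,

$$
\omega_{it}(x):=\sup_{|u|\le x}|\phi(\epsilon_{it}+u)-\phi(\epsilon_{it})|\quad\text{satisfies}\quad\mathbb E\omega_{it}(x)\le Cx.\tag{A.2}
$$

For $\rho_H$ this is Assumption 3(iii), and for $\rho_P$ it holds because $\phi$ is Lipschitz.

Let $U$ and $V$ have rows $U_i^\top$ and $V_t^\top$. These rows are bounded. For $|I|\le3m$, Hoeffding's inequality gives

$$
\mathbb E\|U_i\|^4\le C/T^2,\qquad U_I=\bar O\big(\sqrt{\log m/T}\big),\qquad \gamma U_I=\bar O(\delta).\tag{A.3}
$$

We call $(mT)^{-1}\sum_{j\in I}\sum_tc_{jt}\psi(\epsilon_{jt})$, with bounded nonrandom $c_{jt}$, a *double average*. By Hoeffding's inequality and a union bound, a matrix whose $O(m)$ entries are double averages is $\bar O(\delta)$.

## A. Proof of Theorem 3.1

**Step 1: the blocks.** At each draw, at most $4m(1+D^2)\le N/(4B^2)$ series are excluded. Their matrices $l_{0i}l_{0i}^\top$ sum to at most $(N/4)I_r$. The conditional mean of $l_{0i}l_{0i}^\top$ for the next draw is therefore at least $(3/4)I_r$. Azuma's inequality, applied entrywise, shows that the four blocks are balanced with probability at least $1-Ce^{-cm}$. The same argument applies to the transposed run, and $m\ge c\min(N,T)^{1/3}$ in both runs. From now on we fix balanced blocks.

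**Step 2: a common basis.** By Lemma A.4, outside an event of probability $CT^{-2}$ we can write

$$
\check L_A=(L_{0,A}+\Delta_A)H,\qquad \Delta_A=U_A+\bar O(\delta),\tag{A.4}
$$

with $H$ invertible. Let $\mathcal E$ be the event that, in addition, $\|\Delta_A\|_\infty\le\gamma/(1+B)$. By (A.3), $\mathbb P(\mathcal E^c)\le CT^{-2}$. On $\mathcal E$, the singular values of $(L_{0,A}+\Delta_A)/\sqrt{2m}$ lie in $[1/2,2B]$. Since $\check L_A^\top\check L_A=2mI_r$, we get $\|H\|\le2$ and $\|H^{-1}\|\le2B$, and no row of $\check L_A$ is clipped. Off $\mathcal E$, put $H=I_r$ and $\Delta_A=0$.

For $i\notin A$ and $I=A\cup\{i\}$, apply Lemma A.4 again. The matrix $H_I$ of that lemma cancels in step 3 of Algorithm 2. Before clipping,

$$
\check l_i^\top H^{-1}=\{l_{0i}+U_i+\bar O(\delta)\}^\top\{L_{0,A}+U_A+\bar O(\delta)\}^+\{L_{0,A}+U_A+\bar O(\delta)\}.
$$

With probability at least $1-CT^{-2}$, the pseudoinverse is a left inverse of norm at most $C/\sqrt m$. Hence the product of the last two factors is $I_r+\bar O(\delta)$. It follows that clipping is inactive with probability at least $1-CT^{-2}$.

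Write $\check LH^{-1}=L_0+U+R$. Each row $R_i$ is bounded and is $\bar O(\delta)$, so

$$
\max_i\mathbb E\|R_i\|^2\le C\delta^2.\tag{A.5}
$$

Put $\widehat H_L=\widehat L^\top\check LH^{-1}/N$. This matrix is bounded, and

$$
\widehat L\widehat H_L=\check LH^{-1}=L_0+U+R.\tag{A.6}
$$

Now (A.3) and (A.5) prove part (i) for the loadings.

**Step 3: normalization.** Put $\Gamma=\widehat H_L^\top\widehat H_L$ and $\theta=\|\Gamma-I_r\|+\|H\check\Sigma H^\top-\Sigma_0\|$. By (A.6) and the boundedness of the rows of $R$,

$$
\|\Gamma-I_r\|\le C\Big(\frac{\|L_0^\top U\|}N+\frac{\|U\|_F^2}N+\frac{\|R\|_F}{\sqrt N}\Big).
$$

The three terms have second moments at most $C/(NT)$, $C/T^2$ and $C\delta^2$. Also $e^{-cm}\le C(e^{-c'N}+\delta^2)$ for some $c'>0$. Lemma A.5 therefore gives

$$
\mathbb E(\theta\wedge1)^2\le\begin{cases}C(\delta^2+e^{-cN})&\text{in part (ii)},\\ C\delta^2&\text{in part (iii)}.\end{cases}\tag{A.7}
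$$

Suppose that $\theta\le c$. Then $\widehat H_L=O\Gamma^{1/2}$ for an orthogonal matrix $O$. Step 5 of Algorithm 2 and (A.6) give $\widehat\Lambda=\widehat H_LH\check\Sigma H^\top\widehat H_L^\top$, so $\|\widehat\Lambda-O\Sigma_0O^\top\|\le C\theta$. Weyl's inequality gives $\|\widehat\Lambda-\Sigma_0\|\le C\theta$, and hence $\|\Sigma_0O-O\Sigma_0\|\le C\theta$. By the eigenvalue gaps, the off-diagonal entries of $O$ are at most $C\theta$ in absolute value. Thus, for a sign matrix $S_L$,

$$
\|\widehat H_L-S_L\|+\|\widehat\Lambda-\Sigma_0\|\le C\theta.\tag{A.8}
$$

When $\theta>c$, take $S_L=I_r$. In both cases,

$$
N^{-1}\|\widehat LS_L-\widehat L\widehat H_L\|_F^2=\|S_L-\widehat H_L\|_F^2\le C(\theta\wedge1)^2.
$$

With (A.5)–(A.7), this proves parts (ii) and (iii) for the loadings.

**Step 4: factor scores and signs.** The transposed panel satisfies the same assumptions, with loadings $F_0\Sigma_0^{-1/2}$ and factors $L_0\Sigma_0^{1/2}$. Mark its quantities by a dagger, and note that $U^\dagger\Sigma_0^{1/2}=V$. With $\widehat H_F=(\widehat\Lambda^\dagger)^{-1/2}\widehat H_L^\dagger\Sigma_0^{1/2}$, (A.6) becomes

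$$
\widehat F\widehat H_F=F_0+V+R^\dagger\Sigma_0^{1/2}.\tag{A.9}
$$

This proves part (i) for the factor scores. By (A.8) and the projection in step 6, $\|(\widehat\Lambda^\dagger)^{1/2}-\Sigma_0^{1/2}\|\le C(\theta^\dagger\wedge1)$. Parts (ii) and (iii) now follow from the bounds for $\widehat L^\dagger$.

Finally, Lemma A.3 and the consistency just proved give

$$
\widehat L^\top\widetilde M^{\{1,\dots,N\}}\widehat F/(NT)=S_L\Sigma_0S_L^\dagger+o_p(1).
$$

The diagonal on the left is nonnegative. With probability tending to one, therefore, $S_L=S_L^\dagger=\widehat S$, and this matrix attains both minima. $\square$

### A.1 Complementary Lemmas for Theorem 3.1

**Lemma A.1.** *Fix $C_0,\lambda>0$. There are $c_1,C>0$ with the following property. Let $X$ have $n$ rows $x_i^\top$ of norm at most $C_0$, and let $e\in\mathbb R^n$ satisfy*

$$
\frac1n\sum_i1\{|e_i|\le\tau/4\}x_ix_i^\top\succeq\lambda I_r,\qquad \zeta:=\Big\|\frac1n\sum_i\psi(e_i)x_i\Big\|\le c_1.\tag{A.10}
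$$

*Let $\bar d=n^{-1}\sum_i(\|x_i'-x_i\|+|e_i'-e_i|)\le c_1$. Then $u=\widehat f(e;X)$ is unique and $\|u\|\le C\zeta$. Every minimizer $u'=\widehat f(e';X')$ satisfies $\|u'\|<1$ and $\|u'-u\|\le C\bar d$.*

*Proof.* Let $g$ and $g'$ be the gradients of the two objectives, divided by $n$, and put $r_0=\min\{1,\tau/(4C_0)\}$. On the ball of radius $r_0$, the first objective is $(\lambda/2)$-strongly convex. On the same ball $\|g'-g\|\le C\bar d$, because $\psi$ is bounded and 1-Lipschitz.

For $\|v\|=r_0$, both $v^\top g(v)$ and $v^\top g'(v)$ are at least $\lambda r_0^2/2-(\zeta+C\bar d)r_0$. This is positive for small $c_1$. By convexity, all minimizers lie in the open ball. Strong convexity now gives uniqueness, $(\lambda/2)\|u\|\le\|g(0)\|=\zeta$, and

$$
(\lambda/2)\|u'-u\|\le\|g(u')\|=\|g(u')-g'(u')\|\le C\bar d.\qquad\square
$$

**Lemma A.2.** *Fix $t$ and a set $I$ with $m\le n=|I|\le3m$, and put $e=\epsilon_{I,t}$. Let $X$ be nonrandom, with $\|X\|_\infty\le C_0$ and $X^\top X/n\succeq\lambda_0I_r$ for constants $C_0,\lambda_0>0$. Define*

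$$
\Upsilon=\operatorname{diag}(w_{it})_{i\in I},\qquad\Psi=X^\top\Upsilon X/n,\qquad\Omega=\Upsilon-\Upsilon X\Psi^{-1}X^\top\Upsilon/n.
$$

*Let $\mathcal G$ be the event (A.10) with $\lambda=a\lambda_0/2$, and let $u=\widehat f(e;X)$.*

*(a) The event $\mathcal G$ is invariant under $e\mapsto-e$. Also $\mathbb P(\mathcal G^c)\le Ce^{-cm}$ and $\mathbb E\|u\|^21_{\mathcal G}\le C/m$.*

*(b) There is a bounded nonnegative function $\eta$ of $e$, with $\mathbb E\eta\le C\gamma$, such that the following holds on $\mathcal G$. We have $\|u\|+\gamma\le\eta$. For all $\Delta,v$ with $d=\|\Delta\|_\infty+\|v\|_\infty\le\gamma$, the vector $u'=\widehat f(e+v;X+\Delta)$ satisfies $\|u'\|<1$,*

$$
\|u'-u\|+\|s_{X+\Delta}(e+v)-s_X(e)\|_\infty\le Cd,
$$

$$
u'-u=\Psi^{-1}\frac1n\sum_j\{\phi(e_j)x_jv_j+\psi(e_j)\Delta_j\}+O(d\eta).\tag{A.11}
$$

*(c) For nonrandom $\Delta,v$ as in (b), $\mathbb E\,s_{X+\Delta}(e+v)=\Omega v+O(\gamma d)$.*

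*Proof.* Part (a) follows from Hoeffding's inequality, Lemma A.1 and $\mathbb E\zeta^2\le C/m$. Lemma A.1 also gives the bounds on $\|u'\|$ and $\|u'-u\|$ in (b).

On $\mathcal G$, the $i$th residuals of the two regressions lie within $C(\zeta+\gamma)$ of $e_i$. They differ by $v_i-x_i^\top(u'-u)-\Delta_i^\top u'=O(d)$, which gives the bound on the scores. Moreover, $|\Delta_i^\top u'|\le Cd(\zeta+\gamma)$. Integrating $\phi$ between the residuals gives

$$
\{s_{X+\Delta}(e+v)-s_X(e)\}_i=\phi(e_i)\{v_i-x_i^\top(u'-u)\}+O(d\eta_i),\tag{A.12}
$$

where $\eta_i=\omega_{it}(C(\zeta+\gamma))+\zeta+\gamma$. Since $\mathbb P(\zeta>\gamma)\le C/(m\gamma^2)\le C\gamma$, (A.2) implies $\mathbb E\eta_i\le C\gamma$.

Subtracting the first-order conditions of the two regressions gives

$$
X^\top\{s_{X+\Delta}(e+v)-s_X(e)\}+\Delta^\top s_{X+\Delta}(e+v)=0.
$$

Insert (A.12) and $s_{X+\Delta}(e+v)=\psi(e)+O(\zeta+\gamma)$. Then replace $\widetilde\Psi=n^{-1}\sum_j\phi(e_j)x_jx_j^\top$ by its mean $\Psi$. This proves (A.11) with

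$$
\eta=C\Big(\frac1n\sum_j\eta_j+\|\widetilde\Psi-\Psi\|\Big),
$$

which has the stated properties.

For (c), symmetry and (2.1) give $\mathbb E\,s_{X+\Delta}(e)=0$. Apply (A.11) and (A.12) to $(\Delta,v)$ and to $(\Delta,0)$, and subtract. On $\mathcal G$,

$$
\{s_{X+\Delta}(e+v)-s_{X+\Delta}(e)\}_i=\phi(e_i)\Big\{v_i-x_i^\top\Psi^{-1}\frac1n\sum_j\phi(e_j)x_jv_j\Big\}+O\big(d(\eta_i+\eta)\big).
$$

Off $\mathcal G$, the left side is at most $\sqrt n\,d$ in absolute value by (2.1), and the leading term on the right is $O(d)$. That event contributes at most $C\sqrt n\,de^{-cm}\le C\gamma d$ to the expectations. Replacing the average over $j$ by its mean costs $Cd/\sqrt m$ in expectation. Taking expectations proves (c). $\square$

**Lemma A.3.** *Let $|J|=n$. With probability at least $1-Ce^{-c\max(n,T)}$,*

$$
\frac1{nT}\|\widetilde M^J-L_{0,J}F_0^\top\|_F^2\le\frac C{\sqrt{\min(n,T)}}.
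$$

*If $J$ is a balanced block, then on this event $\max_t\|z_t\|\le C$. Moreover, there is a matrix $Q$, determined by the series in $J$, such that $\|Q\|+\|Q^{-1}\|\le C$ and $g_t=Qf_{0t}$ satisfies*

$$
\frac1T\sum_tg_tg_t^\top=I_r,\qquad\frac1T\sum_t\|z_t-g_t\|^2\le Cm^{-1/2}.\tag{A.13}
$$

*Proof.* By symmetry,

$$
\mathbb E\{\rho(\epsilon_{it}-u)-\rho(\epsilon_{it})\}=\tfrac12\mathbb E\{\rho(\epsilon_{it}+u)+\rho(\epsilon_{it}-u)-2\rho(\epsilon_{it})\}.
$$

This is at least $au^2/4$ for $|u|\le\tau/4$. By convexity it is at least $cu^2$ for $|u|\le2B^2$. The matrix $M_0=L_{0,J}F_0^\top$ is feasible in (2.3). Hence $c\|\widetilde M^J-M_0\|_F^2$ is bounded by the supremum over feasible $M$ of

$$
\Big|\sum_{i,t}\Big(\rho(Y_{it}-M_{it})-\rho(\epsilon_{it})-\mathbb E\{\rho(Y_{it}-M_{it})-\rho(\epsilon_{it})\}\Big)\Big|.
$$

Split the cells into $(D+1)^2$ classes of independent cells. For one class, let $\mathcal R$ have independent random signs on the class and zeros elsewhere. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) removes $\tau$-Lipschitz functions that vanish at zero from a Rademacher supremum at the cost of a factor $2\tau$. With symmetrization, it bounds the mean of the supremum by

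$$
4\tau\,\mathbb E\sup_M|\langle\mathcal R,M-M_0\rangle|\le C\sqrt{nT}\,\mathbb E\|\mathcal R\|\le C\sqrt{nT\max(n,T)}.
$$

Here we used $\mathbb E\|\mathcal R\|\le C(\sqrt n+\sqrt T)$, which holds for independent, centred, bounded entries (Vershynin, 2018, Theorem 4.4.5). Changing one error changes the supremum by at most $C$. The bounded differences inequality now gives the first claim.

For a balanced block, the $r$th singular value of $M_0$ is at least $\sqrt{mTb/2}$. The $r$th singular value $\widetilde\sigma$ of $\widetilde M^J$ is therefore at least $c\sqrt{mT}$. The columns of $\widetilde M^J$ have norm at most $B^2\sqrt m$, so $\|z_t\|\le B^2\sqrt{mT}/\widetilde\sigma\le C$.

With $Z=(z_1,\dots,z_T)^\top$, the singular vector equations give

$$
\|P_{F_0}^\perp Z\|_F/\sqrt T\le\|\widetilde M^J-M_0\|_F/\widetilde\sigma\le Cm^{-1/4}.
$$

For a suitable orthogonal $O$, we have $\|Z-F_0\Sigma_0^{-1/2}O\|_F^2\le2\|P_{F_0}^\perp Z\|_F^2$. Take $Q=O^\top\Sigma_0^{-1/2}$. $\square$

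**Lemma A.4.** *For each set $I$ used in Algorithm 2, there is a random matrix $H_I$ with $\|H_I\|+\|H_I^{-1}\|\le C$ and*

$$
L^{[I]}H_I^{-1}=L_{0,I}+U_I+\bar O(\delta).
$$

*Proof.* Put $n=|I|$. Condition on the series in $J$, and suppose that the event in Lemma A.3 occurs. By Assumption 2, this does not change the law of the errors in $I$. Put $L_*=L_{0,I}Q^{-1}$, so that $Y_{I,t}=L_*g_t+\epsilon_{I,t}$. Lemma A.2 applies with $X=L_*$. Write $\Upsilon_t$ and $\Omega_t$ for its matrices at time $t$, and define

$$
\Xi=\frac1T\sum_t\psi(\epsilon_{I,t})g_t^\top,\qquad\Phi_i=\frac1T\sum_tw_{it}g_tg_t^\top,\qquad U_*=U_IQ^{-1}.
$$

The $i$th row of $U_*$ is $(\Phi_i^{-1}\Xi_i)^\top$. Define linear operators on $n\times r$ matrices by

$$
\mathcal JE=\frac1T\sum_t\Omega_tEg_tg_t^\top,\qquad\mathcal TE=P_{L_*}^\perp E-\mathcal JE.
$$

*Step 1: the initial value.* For each $i\in I$, apply Lemma A.1 along the time axis, with

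$$
x_t=g_t,\quad x_t'=z_t,\quad e_t=\epsilon_{it},\quad e_t'=\epsilon_{it}+l_{*i}^\top(g_t-z_t).
$$

By Hoeffding's inequality, (A.10) holds with $\lambda=a/2$ and $\zeta\le m^{-1/4}$ for all $i\in I$, outside an event of probability $CT^{-2}$. Then (A.13) gives $\|W-L_*\|_\infty\le C_1m^{-1/4}$ for a constant $C_1$.

Let $\mathcal W$ be the set of matrices on the grid of mesh $1/m$ that satisfy this inequality. It has at most $(3m)^{nr}$ elements. For $W\in\mathcal W$, put

$$
G=(W^\top L_*)^{-1}W^\top W=I_r+O(m^{-1/4}),\qquad L_W=L_*G.
$$

Then $P_WL_W=W$, so $W+P_W^\perp L_W=L_W$. The entries of $P_{L_*}$ are $O(1/n)$, and those of $P_W-P_{L_*}$ are $O(\gamma/n)$.

*Step 2: expansion of the score.* Fix $W\in\mathcal W$ and a nonrandom $L=L_W+E$ with $d=\|E\|_\infty\le c\gamma$, where $c$ is small. Put $\Delta=EG^{-1}=E+O(\gamma d)$. By (2.1),

$$
s_L(Y_{I,t})=s_{L_*+\Delta}(\epsilon_{I,t}-\Delta g_t).
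$$

Lemma A.2(c) and (A.13) give $\mathbb E\mathcal S(L)=-\mathcal JE+O(\gamma d)$, while $\mathbb E\mathcal S(L_*)=0$ exactly. By Lemma A.2(a) and (b), each entry of $\mathcal S(L)-\mathcal S(L_*)$ is an average of bounded variables with variance at most $C(d^2+e^{-cm})$.

Fix $1\le x\le2\log T$. For each $W$ and each integer $j\ge0$, at most $(2j+3)^{nr}$ matrices $L$ on the grid of mesh $h$ have $jh\le d<(j+1)h$. Apply (A.1) to each entry at each such $L$, with $x$ replaced by $x'=x+C_2m\log(m+j)$. For a large constant $C_2$,

$$
nr(3m)^{nr}\sum_{j\ge0}(2j+3)^{nr}(m+j)^{-C_2m}\le1.
$$

So with probability at least $1-Ce^{-x}$, all these deviations from the mean are at most

$$
C\big(d\sqrt{x'/T}+e^{-cm}\sqrt{x'/T}+x'/T\big).
$$

We have $x'\le Cm\log T$ and $m\le T^{1/3}$. Hence the first term is $O(\gamma d)$ and the third is $O(\delta)$. Since $m+j\le m(1+2d\sqrt T)$, we also have $\sqrt{x'}\le Cm^2(x+d\sqrt T)$. The second term is therefore $O(\gamma d+\delta x)$.

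Next, the entries of $\mathcal S(L_*)-\Xi$ are averages of bounded centred variables. Their average variance is at most $Cm^{-1/2}$, by Lemma A.2(a) and (A.13). By (A.1) and a union bound, $\mathcal S(L_*)-\Xi=\bar O(\delta)$. Thus, with probability at least $1-Ce^{-x}$,

$$
\mathcal S(L_W+E)=\Xi-\mathcal JE+O(\gamma\|E\|_\infty+\delta x),\tag{A.14}
$$

simultaneously for all $W\in\mathcal W$ and all grid points $L_W+E$ with $\|E\|_\infty\le c\gamma$.

*Step 3: contraction.* We have

$$
v^\top\Omega_tv=\min_u\sum_iw_{it}(v_i-l_{*i}^\top u)^2,
$$

so $(a/2)P_{L_*}^\perp\preceq\Omega_t\preceq P_{L_*}^\perp$. By (A.13), $\mathcal T$ is self-adjoint for the Frobenius inner product, with spectrum in $[0,q]$, where $q=1-a/2$.

The $i$th row of $\mathcal TE$ is $E_i^\top(I_r-\Phi_i)+O(\|E\|_F/\sqrt n)$, and $\|I_r-\Phi_i\|\le q$. Hence

$$
\|\mathcal T^{k+1}E\|_\infty\le q\|\mathcal T^kE\|_\infty+Cq^k\|E\|_\infty.
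$$

It follows that the norm $\|E\|_\sharp=\sum_{k\ge0}\|\mathcal T^kE\|_\infty$ satisfies $\|E\|_\infty\le\|E\|_\sharp\le C\|E\|_\infty$. Therefore, for some $c_2>0$,

$$
\|\mathcal TE\|_\sharp=\|E\|_\sharp-\|E\|_\infty\le(1-2c_2)\|E\|_\sharp.
$$

*Step 4: the iteration.* Since $T^{-1}\sum_t\Upsilon_tU_*g_tg_t^\top=\Xi$,

$$
\mathcal TU_*+P_{L_*}^\perp\Xi-U_*=\frac1T\sum_t(\Upsilon_t-\Omega_t)U_*g_tg_t^\top-P_{L_*}(U_*+\Xi).
$$

The entries of $\Upsilon_t-\Omega_t$ and $P_{L_*}$ are $O(1/n)$. So the right side is a matrix of double averages, and it is $\bar O(\delta)$. As in (A.3), $\Xi$ and $U_*$ are $\bar O(\sqrt{\log m/T})$. We work on the event where these bounds and (A.14) hold at level $x$.

Put $E_k=L^{(k)}-L_W$. All iterates, including $W$, lie on the grid of mesh $h$, and $h\le\delta$. As long as $\|E_k\|_\infty\le c\gamma$,

$$
\begin{aligned}
E_{k+1}&=P_W^\perp\{E_k+\mathcal S(L^{(k)})\}+O(h)\\
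&=\mathcal TE_k+P_{L_*}^\perp\Xi+O(\gamma\|E_k\|_\infty+\delta x)\\
&=U_*+\mathcal T(E_k-U_*)+O(\gamma\|E_k-U_*\|_\infty+\delta x).
\end{aligned}
$$

For large $m$, Step 3 gives

$$
\|E_{k+1}-U_*\|_\sharp\le(1-c_2)\|E_k-U_*\|_\sharp+C\delta x.
$$

The quantities $E_0$, $U_*$ and $\delta x$ are all $O(m^{-1/4})$. By induction, $\|E_k\|_\infty\le Cm^{-1/4}\le c\gamma$ for every $k$, so the recursion holds throughout. After $\lceil\log^2T\rceil$ steps, $E_k=U_*+O(\delta x)$. Thus

$$
L^{[I]}G^{-1}=L_*+U_*+O(\delta x).
$$

Take $H_I=Q^{-1}G$. On the exceptional events of Lemma A.3 and Step 1, take $H_I=I_r$. $\square$

**Lemma A.5.** *Let $H$ be as in (A.4). Then $\mathbb E(\|H\check\Sigma H^\top-\Sigma_0\|\wedge1)^2$ is at most $C(\delta^2+e^{-cm})$ if $\kappa=4B^2$. It is at most $C\delta^2$ if $\kappa=\infty$ and Assumption 4 holds.*

*Proof.* The event $\mathcal E^c$ contributes at most $CT^{-2}$, so the pathwise bounds below are needed only on $\mathcal E$. All regressions in this proof use $\rho_P$. Put $d=\|\Delta_A\|_\infty$, and note that $\mathbb Ed^4\le C(\log m/T)^2$. For $k=1,2$, define

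$$
u_{kt}=\widehat f(\epsilon_{A_k,t};L_{0,A_k}),\qquad
u_{kt}'=\widehat f(\epsilon_{A_k,t}-\Delta_{A_k}f_{0t};L_{0,A_k}+\Delta_{A_k}).
$$

Before clipping, $H\check f_{kt}=f_{0t}+u_{kt}'$. Let $\mathcal G_{kt}$ and $\eta_{kt}$ be given by Lemma A.2 with $X=L_{0,A_k}$, and put $\mathcal G_t=\mathcal G_{1t}\cap\mathcal G_{2t}$. On $\mathcal G_t$ there is no clipping, since $2B(B+1)\le4B^2$.

We first bound the regressions in an arbitrary period. Put $\alpha=1/(64B^2)$. Let $\chi_{kt}$ be one plus the $\lceil\alpha m\rceil$th largest of $|\epsilon_{jt}|$, $j\in A_k$. In both regressions the design has rows of norm at most $2B$ and normalized Gram matrix at least $I_r/4$. Hence $m^{-1}\sum_j|x_j^\top v|\ge\|v\|/(8B)$.

Use $\tau|u|-\tau^2\le\rho_P(u)\le\tau|u|$ on the rows with $|\epsilon_{jt}|\le\chi_{kt}$. Use the Lipschitz property on the other rows, of which there are fewer than $\alpha m$. The average objective at $v$ then exceeds its value at zero by at least

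$$
\tau\Big(\frac1{8B}-4\alpha B\Big)\|v\|-C\chi_{kt}=\frac{\tau\|v\|}{16B}-C\chi_{kt}.
$$

So both minimizers lie in a ball of radius $C\chi_{kt}$. On that ball the unperturbed objective is $c\chi_{kt}^{-3}$-strongly convex, and the two gradients differ by at most $Cd\chi_{kt}$. Therefore

$$
\|u_{kt}\|+\|u_{kt}'\|\le C\chi_{kt},\qquad\|u_{kt}'-u_{kt}\|\le Cd\chi_{kt}^4.\tag{A.15}
$$

The series in a block are independent. Under Assumption 4, $\mathbb P(\chi_{kt}>1+x)\le2^m(Kx^{-\nu})^{\alpha m}$ for $x^\nu\ge K$. Hence $\mathbb E\chi_{kt}^{40}\le C$ once $m\ge41/(\alpha\nu)$.

Put $\widetilde u_{kt}=u_{kt}1_{\mathcal G_{kt}}$ if $\kappa=4B^2$, and $\widetilde u_{kt}=u_{kt}$ if $\kappa=\infty$. Define

$$
B_t=H\check f_{1t}\check f_{2t}^\top H^\top,\qquad B_t^0=(f_{0t}+\widetilde u_{1t})(f_{0t}+\widetilde u_{2t})^\top.
$$

Then $H\check\Sigma H^\top-\Sigma_0$ is the symmetric part of

$$
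\frac1T\sum_t(B_t^0-f_{0t}f_{0t}^\top)+\frac1T\sum_t1_{\mathcal G_t^c}(B_t-B_t^0)+\frac1T\sum_t1_{\mathcal G_t}(B_t-B_t^0)=:\mathrm I+\mathrm{II}+\mathrm{III}.
$$

*Term I.* The vectors $\widetilde u_{1t}$ and $\widetilde u_{2t}$ are independent and symmetric. Their second moments are at most $C/m$, by Lemma A.2(a) and, when $\kappa=\infty$, by (A.15) and the Cauchy–Schwarz inequality. The summands are thus centred, and $\mathbb E\|\mathrm I\|^2\le C/(mT)\le C\delta^2$.

*Term II.* If $\kappa=4B^2$, the summands are bounded, so $\mathbb E\|\mathrm{II}\|^2\le Ce^{-cm}$. If $\kappa=\infty$, (A.15) gives

$$
\|\mathrm{II}\|\le\frac{Cd}T\sum_t1_{\mathcal G_t^c}(\chi_{1t}+\chi_{2t})^5.
$$

The inequalities of Jensen and Cauchy–Schwarz then give $\mathbb E\|\mathrm{II}\|^21_{\mathcal E}\le Ce^{-cm}\log m/T\le C\delta^2$.

*Term III.* By Lemma A.2(b), on $\mathcal G_t$,

$$
B_t-B_t^0=(u_{1t}'-u_{1t})f_{0t}^\top+f_{0t}(u_{2t}'-u_{2t})^\top+O\big(d(\eta_{1t}+\eta_{2t})\big).
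$$

Insert (A.11) with $v_j=-\Delta_j^\top f_{0t}$. That expansion holds for all $\Delta$ at once, so it applies to the random $\Delta_A$. We obtain

$$
\mathrm{III}=\frac1m\sum_{j\in A}\mathcal C_j\Delta_j+O(d\bar\eta),\qquad\bar\eta=\frac1T\sum_t(\eta_{1t}+\eta_{2t}).
$$

Here $\mathcal C_j=T^{-1}\sum_t\mathcal C_{jt}$, and each $\mathcal C_{jt}$ is a bounded linear map that depends only on $\epsilon_{A,t}$. By Hoeffding's inequality, with probability at least $1-CT^{-2}$ we have $\bar\eta\le C\gamma$ and $\max_j\|\mathcal C_j-\mathbb E\mathcal C_j\|\le\gamma$. Now (A.3) and (A.4) give

$$
\mathrm{III}=\frac1m\sum_{j\in A}(\mathbb E\mathcal C_j)U_j+\bar O(\delta)=\bar O(\delta),
$$

because the entries of the sum are double averages. Adding the three bounds proves the lemma. $\square$

## B. Proofs of Theorem 3.2 and Proposition 3.1

**Proof of Theorem 3.2.** The blocks are balanced with probability tending to one, and $\delta=o(T^{-1/2})$. The two expansions follow from (A.5), (A.6) and (A.9). By (A.7), (A.8) and Step 4 of the proof of Theorem 3.1, both $\widehat H_L$ and $\widehat H_F$ equal $\widehat S+o_p(1)$.

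In setting (iii), or in setting (ii) with $N\ge C\log T$, (A.7) gives $\theta=o_p(T^{-1/2})$. Hence $\widehat H_L-\widehat S=o_p(T^{-1/2})$. By (A.6), $\widehat l_i$ is bounded when $\theta\le c$, so $\widehat H_L$ may be replaced by $\widehat S$. The argument for $\widehat H_F$ is the same.

For normality we use Corollary 2 of Baldi and Rinott (1989). It implies the following. If $n$ uniformly bounded variables have a dependency graph of bounded degree and their sum has variance $s_n^2$, then the standardized sum is within Kolmogorov distance $C(n/s_n^3)^{1/2}$ of $\mathcal N(0,1)$.

For a fixed vector $v$, $Tv^\top U_i$ is such a sum with $n=T$. If $v^\top\Theta_{L,i}v>0$, the bound tends to zero. Otherwise $\sqrt Tv^\top U_i\to0$ in mean square. The Cramér–Wold device gives the limit for $U_i$, and the same argument applies to $V_t$. $\square$

**Proof of Proposition 3.1.** Let $(\bar L,\bar F)$ be the minimizer. Choose its sign so that $d=\|\bar L-L_0\|/\sqrt N$ equals $\ell(\bar L,L_0)^{1/2}$. It suffices to consider $d\le1/N$. Then $|\bar l_i-1|\le N^{-1/2}$, so the interval constraints on the loadings are inactive. The Lagrange conditions are

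$$
\frac1T\sum_t\psi(Y_{it}-\bar l_i\bar f_t)\bar f_t=\mu\bar l_i,\qquad i\le N,
$$

and they imply $|\mu|\le C$. Put $a_i=1$ for $i\le N/2$ and $a_i=-1$ otherwise. Since $\sum_ia_i=0$,

$$
\Big|\frac1T\sum_t\bar f_t\sum_ia_i\psi(Y_{it}-\bar l_i\bar f_t)\Big|\le CNd.\tag{B.1}
$$

Apply Lemma A.1 with $x_i=1$, $e_i=\epsilon_{it}$, $x_i'=\bar l_i$ and $e_i'=\epsilon_{it}+1-\bar l_i$. For a small $\lambda$, its condition (A.10) defines a symmetric event $\mathcal G_t$ with $\mathbb P(\mathcal G_t^c)\le Ce^{-cN}$. Let $u_t$ be the Huber location estimate computed from the errors at time $t$. On $\mathcal G_t$, the unconstrained minimizers over $f_t$ lie in $(0,2)$, so $\bar f_t=1+u_t+O(d)$. Hence (B.1) gives

$$
\Big|\frac1T\sum_tX_t\Big|\le CNd+o_p(1),\qquad X_t=1_{\mathcal G_t}(1+u_t)\sum_ia_i\psi(\epsilon_{it}-u_t).\tag{B.2}
$$

Put $\xi=N^{-1/2}\sum_i\psi(\epsilon_{it})$ and $\xi'=N^{-1/2}\sum_ia_i\psi(\epsilon_{it})$. Both have bounded fourth moments. On $\mathcal G_t$,

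$$
\sqrt N|u_t|\le C|\xi|,\qquad N^{-1/2}\Big|\sum_ia_i\psi(\epsilon_{it}-u_t)\Big|\le|\xi'|+C|\xi|.\tag{B.3}
$$

Let $w_1,w_2$ be the values of $\mathbb E\phi(\epsilon_{it})$ in the two groups, and $v_1,v_2$ those of $\mathbb E\psi(\epsilon_{it})^2$. Put $\bar w=(w_1+w_2)/2$. Expanding $\psi$ with the help of (A.2) and the law of large numbers gives

$$
\sqrt Nu_t=\frac\xi{\bar w}+o_p(1),\qquad N^{-1/2}\sum_ia_i\psi(\epsilon_{it}-u_t)=\xi'-\frac{w_1-w_2}{2\bar w}\xi+o_p(1).
$$

By symmetry, the constant in the factor $1+u_t$ contributes nothing to $\mathbb EX_t$. The remaining product is uniformly integrable by (B.3). Therefore

$$
\mathbb EX_t\to\frac{v_1-v_2}{2\bar w}-\frac{(w_1-w_2)(v_1+v_2)}{4\bar w^2}=\frac{v_1w_2-v_2w_1}{2\bar w^2}.
$$

The limit is nonzero, because $v_1<v_2$ and $w_1>w_2$. The $X_t$ are independent and identically distributed, with variance at most $CN=o(T)$. So the left side of (B.2) tends in probability to a positive constant, and $Nd\ge c$ with probability tending to one. $\square$

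## C. Proofs of Theorem 3.3 and Corollary 3.1

Split the series into $r$ groups of sizes $N_j\ge\lfloor N/r\rfloor$. Let the $j$th column of $L^\circ$ be $\sqrt{N/N_j}$ times the indicator of group $j$. Then $L^{\circ\top}L^\circ/N=I_r$, and the rows of $L^\circ$ are bounded.

**Proof of Theorem 3.3(i).** Construct $F_0$ in the same way and rescale its columns so that $\Sigma_0=\operatorname{diag}(r,\dots,1)$. Choose $k_0=\lfloor N_1/2\rfloor$ disjoint pairs in the first group. For $\omega\in\{\pm1\}^{k_0}$, let $v_\omega$ equal $(\omega_k,-\omega_k)$ on the $k$th pair and zero elsewhere.

Obtain $L_\omega$ by adding $c_3T^{-1/2}v_\omega$ to the first column of $L^\circ$, where $0<c_3\le1$, and rescaling that column to norm $\sqrt N$. The scale factor $\lambda\in[1/2,1]$ does not depend on $\omega$. Each $(L_\omega,F_0)$ satisfies Assumption 1. If $\omega$ and $\omega'$ differ in $j$ places, then

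$$
\|P_{L_\omega}-P_{L_{\omega'}}\|_F^2\ge\frac1N\|L_\omega-L_{\omega'}\|_F^2=\frac{8\lambda^2c_3^2j}{NT}.
$$

The Kullback–Leibler divergence between the two models is at most $4rc_3^2k_0$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{k_0/8}$ vectors $\omega$ that differ pairwise in at least $k_0/8$ places. Their projectors are at squared distance at least $c/T$ from one another. For small $c_3$ and large $N$, Fano's inequality shows that every test among them has maximal error probability at least $1/3$. If $P$ is a projector of rank $r$ whose range contains the columns of $\widetilde L$, then $\|P-P_{L_0}\|_F^2\le2\ell_{\rm sp}(\widetilde L,L_0)$. Applying the testing bound to the $\omega$ whose projector is nearest to $P$ proves (i).

**Proof of Theorem 3.3(ii).** We construct two priors that give almost the same law to the data but different normalizations.

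*Step 1: matching moments.* For $k=0,\dots,N$, put $p^{(k)}=1-\pi+\pi k/N$. Let $\mu_k$ be a positive multiple of $(-1)^k\binom Nk/p^{(k)}$, normalized so that $\sum_k|\mu_k|=1$. An $N$th difference annihilates polynomials of degree below $N$. Hence

$$
\sum_k\mu_kg(p^{(k)})=0\quad\text{for every polynomial }g\text{ with }\deg g\le N\text{ and }g(0)=0.\tag{C.1}
$$

The partial fraction identity $\sum_k(-1)^k\binom Nk(x+k)^{-1}=N!/\prod_{k=0}^N(x+k)$ gives

$$
\beta:=\sum_k\mu_k=\frac{N!\,(\pi/N)^N}{\prod_kp^{(k)}\cdot\sum_k\binom Nk/p^{(k)}}.
$$

Since $1/2\le p^{(k)}\le1$ and $(N/e)^N\le N!\le N^N$, we have $(\pi/11)^N\le\beta\le2^{1-N}$.

*Step 2: two priors.* Generate the periods independently. In period $t$, draw $k$ with probability $|\mu_k|$ and set $p_t=p^{(k)}$. Draw independent uniform signs $\varsigma_j$ for $j\ne2$. Under the prior labelled $\pm$, put $\varsigma_2=\pm(-1)^k\varsigma_1$. Let

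$$
f_t=(\sqrt r\,\varsigma_1,\sqrt{r-1}\,\varsigma_2,\dots,\varsigma_r)^\top,
$$

and let the common component be $L^\circ f_t$.

In the density of each observation, replace $\varphi_s(y-l_i^{\circ\top}f_t)$ by $\varphi_s(y)$. Since $\varphi$ has bounded variation, this changes the law of the panel by at most $CNT/s\le0.05$ in total variation. After the replacement, the density of one cross-section, given $p_t=p$ and $\varsigma_1\varsigma_2=\pm1$, is

$$
g_\pm(p;y)=\mathbb E\Big[\prod_i\big\{p\,\varphi(y_i-l_i^{\circ\top}f_t)+(1-p)\varphi_s(y_i)\big\}\,\Big|\,\varsigma_1\varsigma_2=\pm1\Big].
$$

The two marginal densities differ by $\sum_k\mu_k(g_+-g_-)(p^{(k)};y)$. The polynomial $g_+-g_-$ has degree at most $N$ and vanishes at $p=0$, so the difference is zero by (C.1). The original laws of the panel are therefore within $0.1$ in total variation.

*Step 3: separation.* Let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^r$. Under the two priors,

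$$
\mathbb Ef_tf_t^\top=\Sigma_\pm:=\operatorname{diag}(r,\dots,1)\pm\beta\sqrt{r(r-1)}\,(\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top).
$$

The leading eigenvectors are $o_\pm=(\cos\vartheta,\pm\sin\vartheta,0,\dots,0)^\top$, where $\tan2\vartheta=2\beta\sqrt{r(r-1)}$. Up to sign, they are at distance at least $c\beta$.

By Chebyshev's inequality, $\|F^\top F/T-\Sigma_\pm\|\le C/\sqrt T$ with prior probability at least $0.95$. On this event, let $O$ be the ordered eigenvector matrix of $F^\top F/T$. The model with $L_0=L^\circ O$ and $F_0=FO$ belongs to $\mathcal Q(\varphi,\pi,s)$. Up to sign, the first column of $L_0/\sqrt N$ is within $C/\sqrt T$ of $L^\circ o_\pm/\sqrt N$.

By hypothesis, $\beta\sqrt T$ exceeds a large constant. Consider the test that selects the sign for which $L^\circ o_\pm$ is nearer, up to sign, to the first column of $\widetilde L$. On the event above it is correct whenever $\ell(\widetilde L,L_0)<c\beta^2$. By Step 2, its two error probabilities sum to at least $0.9$. Thus

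$$
0.9\le2\Big(0.05+\sup_{\mathcal Q(\varphi,\pi,s)}\mathbb P\{\ell(\widetilde L,L_0)\ge c\beta^2\}\Big),
$$

which proves (ii).

For the factor scores, transpose the models. We have $\ell_{\rm sp}(\widetilde F,F_0\Sigma_0^{-1/2})\le\ell_{\rm sp}(\widetilde F,F_0)/b$. Rescaling the columns of $\widetilde F$ to norm $\sqrt T$ gives an estimator of $F_0\Sigma_0^{-1/2}$ with loss at most $4\ell(\widetilde F,F_0)/b$. The bounds for the loadings therefore carry over. $\square$

**Proof of Corollary 3.1.** The upper bound in (i) follows from Theorem 3.1(ii) and Markov's inequality. For the lower bound, note that $\ell\ge\ell_{\rm sp}$ and apply Theorem 3.3(i). When $22^{-2N}\ge C/T$, also apply Theorem 3.3(ii) with $\pi=1/2$.

For (ii), suppose first that $\Pi(x)=O(x^{-\nu})$. Then Assumption 4 holds with exponent $\nu/2$, and Theorem 3.1(iii) gives $\mathfrak M_{N,T}\le C/T$.

Otherwise, for each $N\ge n_0$ there are arbitrarily large $s$ with $\Pi(s)\ge s^{-1/(4N)}$. Take $\varphi$ uniform, $\pi=s^{-1/(4N)}$ and $T=\lfloor s/(CN)\rfloor$. Every model in $\mathcal Q(\varphi,\pi,s)$ then satisfies

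$$
\mathbb P(|\epsilon_{it}|>x)\le\pi\,1\{x<s\}\le\Pi(x)\qquad\text{for }x\ge1.
$$

As $s\to\infty$ with $N$ fixed, $T(\pi/11)^{2N}=11^{-2N}Ts^{-1/2}\to\infty$. Theorem 3.3(ii) shows that $T\,\mathfrak M_{N,T}$ is unbounded in $T$ for every $N\ge n_0$. The limit superior is therefore infinite. $\square$
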